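\documentclass[reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\numberwithin{equation}{section}
\newcommand{\XX}{{\mathfrak X}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\p}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corr}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}

\title[Markovian stick-breaking moments]{On moments of arbitrary order of Markovian stick-breaking measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In \cite{LS}, the moments $\E\prod_j\nu(A_j)^{s_j}$ of a Markovian stick-breaking measure $\nu$ were written, for nonnegative integers $s_j$, as sums over permutations of products of resolvents. We treat arbitrary exponents. For every irreducible generator on a finite space, we determine exactly which real exponents give a finite moment. We also evaluate the moments with nonnegative exponents by an explicit expression, correct within constant factors uniformly in the exponents, and obtain their asymptotics with relative error $O(1/\min_j s_j)$. The proofs rest on matching upper and lower bounds for the joint density of the $\nu(A_j)$ on the whole simplex. This density is positive and real-analytic also on countable spaces. As an application, on a finite space the posterior mean after $N$ observations is within $C/N$ of the empirical frequencies, whatever the data.
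\end{abstract}

\maketitle

\section{Introduction}

Let $G=\theta(Q-I)$ be an irreducible, positive recurrent generator on a finite or countable set $\XX$, where $Q$ is stochastic. The Markovian stick-breaking measure of Dietz, Lippitt and Sethuraman \cite{DLS} is $\nu=\sum_{i\ge1}P_i\delta_{T_i}$, where $(P_i)$ has the GEM$(\theta)$ law and $(T_i)$ is an independent stationary chain with kernel $Q$. If all rows of $Q$ agree, $\nu$ is a Dirichlet process. Other choices of $G$ give priors which express affinities between categories.

The main theorem of Lippitt and Sethuraman \cite[Theorem 4]{LS}, which extends a formula of Dietz and Sethuraman \cite{DS}, states that for disjoint sets $A_1,\dots,A_n$ and nonnegative integers $k_1,\dots,k_n$ with sum $k_+$,
\begin{equation}\label{LSformula}
\E\Big[\prod_{j}\nu(A_j)^{k_j}\,\Big|\,T_1=x\Big]
=\frac{\prod_jk_j!}{k_+!}\sum_{\sigma}\Big[(I-G/k_+)^{-1}D(A_{\sigma_{k_+}})\cdots(I-G)^{-1}D(A_{\sigma_1})\vec1\,\Big]_x .
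\end{equation}
Here $D(A)$ is multiplication by the indicator of $A$, and $\sigma$ runs over the lists in which each $j$ occurs $k_j$ times. These moments determine the law of $\nu$, and posterior moments are ratios of them. However, \eqref{LSformula} does not apply to fractional or negative exponents. Nor does it display the size of the moments when the exponents, which in statistical use are the observed counts, are large.

More is known in special cases. On a finite space, $\nu$ has the stationary law of a randomly switched flow on the simplex, which also arises in models of gene expression \cite{BC,Herbach,LST}. In this setting Herbach \cite{Herbach} found the law of a single coordinate $\nu(y)$, and integer moments of linear functionals of $\nu$ are given in \cite{Herbach,LST}. The joint law is explicit when $G_{xy}$, $x\neq y$, depends only on $y$, in which case it is Dirichlet \cite{DS}. For finite generators with no zero entries, Dietz and Sethuraman \cite[Remark 1.5]{DS} suggested that the law is equivalent to Lebesgue measure. For switched flows in general there are criteria for absolute continuity \cite{BH,BLMZ} and for regularity under fast switching \cite{BT}, and singularities of the density have been described in dimension one \cite{BHM} and for a planar system of two linear fields \cite{BHLM}. To our knowledge, neither the range of finite joint moments of $\nu$ nor their size has been found for general $G$.

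Theorem \ref{main} settles both questions for every irreducible $G$ on a finite space, and every partition. The exponents with finite moment form an open polyhedron, whose defining inequalities combine principal eigenvalues of submatrices of $G$ with counts of steps in the graph of $G$. The same quantities give the order of all moments with nonnegative exponents. On countable spaces, the theorem extends \eqref{LSformula} to complex exponents as a recursion, and gives the asymptotics of the moments in interior directions in terms of a positive analytic density. In particular, the suggestion in \cite{DS} is correct. The behavior of the density at the boundary is stated in Proposition \ref{density}, and consequences for the posterior distribution in Corollary \ref{posterior}.

Section \ref{sec_def} contains the definitions and Section \ref{sec_res} the results. Examples are worked out in Section \ref{sec_ex}, and the main proofs are in Section \ref{sec_proof}.

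\section{Definitions}\label{sec_def}

Throughout, $G$ has nonnegative off-diagonal entries, zero row sums and bounded diagonal, and is irreducible and positive recurrent with stationary distribution $\mu$. We fix $\theta>\sup_x|G_{xx}|$, so that the stochastic matrix $Q=I+G/\theta$ has positive diagonal.

\begin{defi}[MSB$(G)$]
Let $X_1,X_2,\dots$ be independent Beta$(1,\theta)$ variables. Put $R_i=\prod_{l\le i}(1-X_l)$, $R_0=1$, and $P_i=R_{i-1}-R_i$. Let $(T_i)_{i\geq1}$ be an independent Markov chain with kernel $Q$ and initial law $\mu$. Then $\nu=\sum_{i\ge1}P_i\delta_{T_i}$ has the MSB$(G)$ law. We write $\p_x$ and $\E_x$ for probability and expectation given $T_1=x$.
\end{defi}

The law does not depend on $\theta$; see Fact 1 in Section \ref{sec_proof}. Fix a partition $A_1,\dots,A_n$ of $\XX$ into $n\ge2$ nonempty sets, and say that the states in $A_j$ have \emph{color} $j$. Disjoint sets which do not cover $\XX$ are handled by adding their complement with exponent $0$. By recurrence, $V=(\nu(A_1),\dots,\nu(A_n))$ lies almost surely in the open simplex $\Delta\subset(0,1)^n$, which we equip with the measure $dp=dp_1\cdots dp_{n-1}$.

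For $s\in\C^n$ write $s_+=\sum_js_j$ and $p^s=\prod_jp_j^{s_j}$, and let $e_j$ be the $j$th unit vector. The moments to be studied are
$$M_x(s)=\E_x[V^s],\qquad M(s)=(M_x(s))_{x\in\XX}.$$
We also put $B(a)=\prod_j\Gamma(a_j)/\Gamma(a_+)$ and, for $s\in[0,\infty)^n$,
$$\hat s=(s+\vec1\,)/(s_++n)\in\Delta .$$

In the rest of this section $\XX$ is finite, with $d$ elements. A \emph{walk} is a sequence $y_0,\dots,y_m$ with $Q_{y_{i-1}y_i}>0$ for all $i$. For $U\subsetneq\XX$, two states are in the same \emph{class} of $U$ if each can be reached from the other by a walk inside $U$. If $S$ is a class, $-\lambda(S)$ denotes the largest real eigenvalue of the submatrix $G_S=(G_{yy'})_{y,y'\in S}$. As $G$ is irreducible and $S\ne\XX$, we have $\lambda(S)>0$.

\begin{defi}[Level and threshold]
Let $y_0,\dots,y_m$ be a walk, and suppose that $y_i$ belongs to the class $S$ of $U$. The \emph{level} of the index $i$ is
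$$L_U(i)=\lambda(S)+\#\{l<i:y_l\notin U\}.$$
For $\emptyset\ne J\subsetneq\{1,\dots,n\}$, let $U=\bigcup_{j\notin J}A_j$. The \emph{threshold} $\kappa_x(J)$ is the least value of $L_U(m)$ over the walks $y_0=x,\dots,y_m$ which end in $U$ and meet every $A_j$ with $j\notin J$.
\end{defi}

Informally, for $\nu(U^c)$ to be of order $\epsilon$, each early passage through a state outside $U$ costs a factor $\epsilon$ in probability, and a stay in $S$ until only mass $\epsilon$ is left costs $\epsilon^{\lambda(S)}$. When the $V_j$ have several different orders of magnitude, one walk has to serve all of them. This leads to the next definition.

\begin{defi}[Route]\label{route}
Let $\pi$ be a permutation of $\{1,\dots,n\}$, and put $U_k=A_{\pi(1)}\cup\dots\cup A_{\pi(k)}$. A \emph{$\pi$-route from $x$} is a walk $y_0=x,\dots,y_m$ together with nonempty sets $I_1,\dots,I_{n-1}\subseteq\{0,\dots,m\}$, where $\max I_k\le\min I_{k+1}$, such that for each $k$:
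\begin{enumerate}[(R1)]
\item the walk meets $A_{\pi(k)}$ at some index not exceeding $\min I_k$;
\item the states $y_i$, $i\in I_k$, lie in distinct classes of $U_k$;
\item the levels $L_{U_k}(i)$, $i\in I_k$, have a common value $\rho_k$.
\end{enumerate}
The route is \emph{short} if $m\le d^3$. We say that $\pi$ \emph{sorts} $p\in(0,\infty)^n$ if $p_{\pi(1)}\ge\dots\ge p_{\pi(n)}$. In this case the \emph{weight} of the route at $p$ is
$$\prod_{k=1}^{n-1}\tau_k^{\#I_k-1}e^{-\rho_k\tau_k},\qquad\text{where}\quad\tau_k=1+\log\frac{p_{\pi(k)}}{p_{\pi(k+1)}} .$$
Let $F_x(p)$ be the largest weight at $p$ of a short $\pi$-route from $x$, over all $\pi$ which sort $p$.
\end{defi}

Thus $F_x$ is a maximum of finitely many products of powers and logarithms of the ratios $p_i/p_j$.

When $\XX$ is finite, $c$ and $C$ denote positive constants which depend only on $G$, $\theta$ and the partition, and which may change from line to line. We write $\asymp$ when a ratio lies between two such constants.

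\section{Results on moments, density, and posterior distribution}\label{sec_res}

\begin{theorem}\label{main}
Let $\XX$ be finite or countable, and let $x\in\XX$.
\begin{enumerate}[(a)]
\item Let $s\in\C^n\setminus\{0\}$, with each $s_j$ either zero or of positive real part. Then
\begin{equation}\label{rec}
M(s)=\sum_{j:\,s_j\ne0}\frac{s_j}{s_+}\,(I-G/s_+)^{-1}D(A_j)M(s-e_j).
\end{equation}
Only the entries $M_y(s-e_j)$ with $y\in A_j$ are used here, and these are finite and bounded.
\item Under $\p_x$, the vector $V$ has a strictly positive, real-analytic density $f_x$ on $\Delta$. For $s\in[0,\infty)^n$ write
\begin{equation}\label{asymp}
M_x(s)=B(s+\vec1\,)\,f_x(\hat s)\,\big(1+\varepsilon_x(s)\big).
\end{equation}
Then $(1+s_+)\varepsilon_x(s)$ is bounded as long as $\hat s$ stays in a compact subset of $\Delta$.
\end{enumerate}
Suppose now that $\XX$ is finite.
\begin{enumerate}[(a)]
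\setcounter{enumi}{2}
\item For $s\in\R^n$, the moment $M_x(s)$ is finite if and only if
$$\sum_{j\in J}s_j>-\kappa_x(J)\qquad\text{for all }\ \emptyset\ne J\subsetneq\{1,\dots,n\}.$$
\item Uniformly over all $s\in[0,\infty)^n$,
$$M_x(s)\asymp\frac{B(s+\vec1\,)}{\hat s_1\cdots\hat s_n}\,F_x(\hat s)\qquad\text{and}\qquad|\varepsilon_x(s)|\le\frac{C}{1+\min_js_j}.$$
\end{enumerate}
\end{theorem}

We prove the theorem in Section \ref{sec_proof}. For integer exponents, iterating \eqref{rec} down to $M(0)=\vec1$ gives \eqref{LSformula}. Part (a) is a multivariate form of a known recursion for exponential functionals, and we prove it by the method of \cite{CPY} and \cite[Lemma 1.9]{Stephenson}. The substance of the theorem is in (b)--(d). Parts (c) and (d) will follow from the next result.

\begin{prop}\label{density}
Let $\XX$ be finite. Then, uniformly over $p\in\Delta$,
\begin{equation}\label{twosided}
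f_x(p)\asymp\frac{F_x(p)}{p_1\cdots p_n}.
\end{equation}
Moreover, the function $\phi_x(g)=f_x(g/g_+)$ on $(0,\infty)^n$ satisfies, for each multi-index $\alpha$,
\begin{equation}\label{deriv}
|g^\alpha\partial^\alpha\phi_x(g)|\le C_\alpha\,\phi_x(g).
\end{equation}
\end{prop}

On a finite space, \cite{LS} shows that the posterior distribution is consistent. We obtain rates which hold for every sample, including samples in which some categories are rare or absent.

\begin{corr}\label{posterior}
Let $\XX=\{1,\dots,n\}$ and $\nu\sim$ MSB$(G)$. Given $\nu$, let $Y=(Y_1,\dots,Y_N)$ be i.i.d.\ with law $\nu$, and let $k_j$ be the number of $Y_i$ equal to $j$. For all $N\ge1$, all samples and all $j$,
$$\Big|\E[\nu(j)\mid Y]-\frac{k_j}N\Big|\le\frac CN,\qquad
\E\Big[\Big(\nu(j)-\frac{k_j}N\Big)^2\,\Big|\,Y\Big]\le\frac{C(k_j+1)}{N^2}.$$
The total variation distance from the posterior law to Dirichlet$(k_1+1,\dots,k_n+1)$ is at most $C(1+\min_jk_j)^{-1/2}$.
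\end{corr}

\begin{proof}
Take $A_j=\{j\}$ and $\phi=\sum_x\mu_x\phi_x$, which also satisfies \eqref{deriv}. Let $a_j=k_j+1$, and let $g_j$ be independent Gamma$(a_j)$ variables. Then $g/g_+$ is Dirichlet$(a)$ and independent of $g_+$. The posterior is the law of $g/g_+$ weighted by $\phi(g)/\E\phi(g)$, so
$$a_+\E[\nu(j)\mid Y]=\E[g_j\phi(g)]/\E\phi(g).$$
Integration by parts in the variable $\log g_j$ gives $\E[(g_j-a_j)\phi(g)]=\E[g_j\partial_j\phi(g)]$. There are no boundary terms, since $\phi(g)$, $g_j\phi(g)$ and $g_j\partial_j\phi(g)$ are integrable. By \eqref{deriv}, $|a_+\E[\nu(j)\mid Y]-a_j|\le C$, which implies the first bound.

The posterior second moment of $\nu(j)$ is the product of its posterior means for the counts $k$ and $k+e_j$. By the first bound, these means differ by at most $C/N$ and are at most $(k_j+C)/N$. This bounds the variance, and the second claim follows. Finally, the total variation distance is at most $\E|\phi(g)-\phi(a)|/\E\phi(g)$, to which we apply \eqref{comparable} and \eqref{taylor} below.
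\end{proof}

\section{On some types of generators}\label{sec_ex}

In the first two examples $\XX=\{1,\dots,n\}$, $A_j=\{j\}$, and $T_1$ has law $\mu$. The density is then $f=\sum_x\mu_xf_x$, and the thresholds are $\kappa(J)=\min_x\kappa_x(J)$.

\medskip\noindent\textbf{Complete graphs.}
Suppose that $G$ has no zero entries, so that each $U$ is a single class. Every route has $\#I_k=1$ and $\rho_k\ge\lambda(U_k)$, and the walk $\pi(1),\pi(2),\dots$ gives equality for all $k$. Hence $\kappa(J)=\lambda(J^c)$ and, if $\pi$ sorts $p$,
$$f(p)\asymp\prod_{k=2}^np_{\pi(k)}^{\,\lambda(U_{k-1})-\lambda(U_k)-1},\qquad\text{with }\lambda(U_n)=0 .$$
So $f$ is comparable to a Dirichlet density in each of the $n!$ sectors of the simplex, with parameters that depend on the sector. When $G_{ij}=\alpha_j$ for $i\ne j$, we have $\lambda(U)=\sum_{j\notin U}\alpha_j$, in agreement with the Dirichlet$(\alpha)$ law. In this case, for $j\neq x$, Stirling's formula gives $s_j\varepsilon_x(s)\to(\alpha_j-1)(\alpha_j-2)/2$ when $s_j\to\infty$ and $s_i/s_j\to\infty$ for $i\ne j$. The order of the error in Theorem \ref{main}(d) therefore cannot be improved in general.

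\medskip\noindent\textbf{Tridiagonal generators.}
For histogram smoothing, \cite{LS} uses $G_{i,i\pm1}=w$, with the other off-diagonal entries zero. For $n=3$,
\begin{gather*}
\kappa(\{1\})=\kappa(\{3\})=\tfrac{3-\sqrt5}2\,w,\qquad\kappa(\{2\})=1+w,\\
\kappa(\{1,2\})=\kappa(\{2,3\})=w,\qquad\kappa(\{1,3\})=2w .
\end{gather*}
Thus $\E[\nu(2)^{-t}]$ is finite exactly for $t<w$, while $\E[\nu(1)\nu(2)^{-t}\nu(3)]$ is finite exactly for $t<1+w$. For any $n\ge3$, a walk which meets both ends passes through the $n-2$ states between them, and Theorem \ref{main}(d) gives
$$\E\big[\nu(1)^N\nu(n)^N\big]\asymp4^{-N}N^{3/2-n-w},\qquad N\geq1.$$

\medskip\noindent\textbf{Directed cycles.}
The logarithms in $F_x$ do occur. Take the cycle $1\to2\to\dots\to d\to1$ with rates $w$, and the partition with $A_2=\{d\}$ and $A_1=A_2^c$. The walk $1,\dots,d-1$ meets $d-1$ classes of $A_1$, all at level $w$. Hence $f_1(p)\asymp p_2^{w-1}\log^{d-2}(1/p_2)$ for $p_2\le1/2$.

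\medskip\noindent\textbf{Infinite spaces.}
No criterion by strict inequalities as in Theorem \ref{main}(c) can hold on all countable spaces. On $\{1,2,\dots\}$ let $G_{1y}=y^{-3}$ and $G_{y,y-1}=1$ for $y\ge2$, with no other transitions. This generator is positive recurrent. Take $A_2=\{2\}$ and $A_1=A_2^c$. Starting from $1$, the time $H$ at which the continuous-time chain hits $2$ has no exponential moment, and $V_2\le e^{-H}$ by Fact 1 below. So $M_1(0,-t)=\infty$ for all $t>0$, although $M_1(0,0)=1$.

\section{Proofs of Theorem \ref{main} and Proposition \ref{density}}\label{sec_proof}

Four standard facts will be used.

\smallskip
\emph{Fact 1.} The variables $-\log(1-X_i)$ are exponential with rate $\theta$. So $R_1>R_2>\cdots$ form a Poisson process of intensity $\theta\,du/u$ on $(0,1)$; this is Ignatov's construction (cf.\ \cite[Lemma 2.1]{PY}). Put $Z_t=T_{i+1}$ when $R_{i+1}<e^{-t}\le R_i$. Then $Z$ is a Markov chain with generator $G$, and $\nu=\int_0^\infty e^{-t}\delta_{Z_t}\,dt$. Let
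$$W_j(t)=\int_t^\infty e^{-u}1_{A_j}(Z_u)\,du .$$
Given the Poisson points and the states up to time $t$, the vector $e^tW(t)$ has the law of $V$ under $\p_{Z_t}$.

\smallskip
\emph{Fact 2.} Lebesgue measure on the simplex $\{\ell\in(0,\infty)^N:\ell_+=t\}$ is defined by omitting any one coordinate, and is a unit mass if $N=1$. Its total mass is $t^{N-1}/(N-1)!$. Split the coordinates into groups of sizes $N_j\ge1$. In terms of the group totals $\xi_j$ and the proportions within groups, the measure is $\prod_j\big(\xi_j^{N_j-1}/(N_j-1)!\big)\,d\xi$ times the law of independent uniform vectors of proportions.

\smallskip
\emph{Fact 3.} If $\XX$ is finite and $S$ is a class, then for $y,y'\in S$ and $\sigma\ge0$,
$$(e^{\sigma G_S})_{yy'}\le Ce^{-\lambda(S)\sigma},\qquad(e^{\sigma G_S})_{yy}\ge ce^{-\lambda(S)\sigma}.$$
Indeed, if $h$ is the positive Perron--Frobenius eigenvector, $e^{\lambda(S)\sigma}(e^{\sigma G_S})_{yy'}h_{y'}/h_y$ is the transition function of an irreducible chain on $S$. Also, there are finitely many numbers $\lambda(S)$, so distinct levels differ by at least some constant $\gamma\in(0,1]$.

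\smallskip
\emph{Fact 4.} Let $g$ be Gamma$(a)$ with $a\ge1$. Then $\E(g/a-1)^4\le9/a^2$, and $\p(1/2\le g/a\le2)$ is bounded away from $0$. For fixed $t\in\R$, the moment $\E(g/a)^t=\Gamma(a+t)/(a^t\Gamma(a))$ is bounded over $a\ge\max(1,1-t)$.

\medskip\noindent\textbf{A series for the density.}
Densities of occupation times are classically expanded over the sequence of states visited (Good's formula; see \cite[Lemma 2.4]{Pem}, a paper in which exit rates also compete with integer costs, for a different model). We use an expansion of this kind, arranged according to the sizes of the coordinates of the point considered.

Fix $p\in\Delta$, and relabel the colors so that $p_1\ge\dots\ge p_n$. Put $U_k=A_1\cup\dots\cup A_k$, $U_0=\emptyset$, and
$$r_j=e^{-j}p_j,\qquad\Omega=\{z\in\C^n:z_+=1,\ |z_j-p_j|<p_j/2\text{ for all }j\}.$$
Then $\log(r_k/r_{k+1})=\tau_k\ge1$, $1/(en)\le r_1<1$, and $\operatorname{Re}z_j>r_j$ on $\Omega$.

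A \emph{pattern} $w$ is a walk $y_0=x,\dots,y_m$ with indices $0=i_0\le i_1\le\dots\le i_n=m$ such that $y_{i_k}\in U_k$ for $k\geq1$. Put $Q(w)=\prod_{i=1}^mQ_{y_{i-1}y_i}$. For $0\le k<n$, \emph{stage} $k$ consists of the \emph{pieces} $(k,i)$, $i_k\le i\le i_{k+1}$, and the state of $(k,i)$ is $y_i$. We picture the pieces stacked from top to bottom in lexicographic order. The piece $(k,i)$ is \emph{running} if $y_i\in U_k$, and \emph{idle} otherwise. Thus the top piece $(k,i_k)$ of stage $k$ is running for $k\geq1$ and idle for $k=0$. The remaining pieces correspond one-to-one to $i=1,\dots,m$. Let $N_j$ be the number of idle pieces of color $j$, and $N=\sum_jN_j$. The pattern is \emph{admissible} if all $N_j\ge1$.

For an admissible pattern, give the running pieces positive lengths $\ell$ which sum to $r_k-r_{k+1}$ in each stage $k\ge1$. Let $d\ell$ be Lebesgue measure on this product of simplices. Let $V'$ have the law of $V$ under $\p_{y_m}$. Independently, for each color, assign a uniformly distributed vector of proportions to its idle pieces. Define
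$$\zeta_j=r_nV_j'+(\text{total length of the running pieces of color }j).$$
For $i_k<i\le i_{k+1}$, let $v_i$ be $r_n$ plus the length of the running pieces from $(k,i)$ downward, and let $\beta_{ij}$ be the total proportion of the idle pieces of color $j$ from $(k,i)$ downward. In both sums $(k,i)$ itself is eligible. Since pieces of color $j$ are running in stages $k\ge j$ and idle in stages $k<j$, we have $0\le\zeta_j\le r_j$, and $\beta_{ij}=0$ for $j\le k$. Set
\begin{equation}\label{Phi}
\begin{split}
u_i(z)&=v_i+\sum_{j>k}\beta_{ij}(z_j-\zeta_j),\\
\Phi_w(z)&=r_n^\theta\theta^mQ(w)\int\E\bigg[\prod_{j=1}^n\frac{(z_j-\zeta_j)^{N_j-1}}{(N_j-1)!}\prod_{i=1}^m\frac1{u_i(z)}\bigg]d\ell ,
\end{split}
\end{equation}
where the expectation is over $V'$ and the proportions. For $z\in\Omega$ we have $\operatorname{Re}(z_j-\zeta_j)>0$. With $K=ne^n$, it follows that
\begin{align}
|z_j-\zeta_j|&\le2p_j,& |u_i(z)|&\ge v_i\ge r_n,\label{up}\\
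p_j-\zeta_j&\ge r_j,& u_i(p)&\le v_i+Kr_{k+1}.\label{low}
\end{align}

\begin{prop}\label{series}
Let $\XX$ be finite or countable. The sum of $\Phi_w$ over admissible patterns converges uniformly on $\Omega$ to a holomorphic function, which is positive at $p$. On $\Omega\cap\R^n$ it is a density for $V$ under $\p_x$.
\end{prop}

\begin{proof}
Let $m$ be the number of $i\geq1$ with $R_i>r_n$. For $0\le i\le m$, the $i$th stick is $(R_{i+1},R_i]\cap(r_n,1]$, and its state is $y_i=T_{i+1}$. By Fact 1, on the event that a given walk $y_0,\dots,y_m$ occurs, $(R_1,\dots,R_m)$ has density
\begin{equation}\label{poisson}
r_n^\theta\prod_{i=1}^m\frac{\theta Q_{y_{i-1}y_i}}{u_i},\qquad1>u_1>\dots>u_m>r_n .
\end{equation}
Given these data, the interval $(0,r_n]$ contributes $r_nV'$ to $V$, with $V'$ distributed as above.

Travel upward from $r_n$ to $1$ with a clock whose initial reading is $r_n$. On a stick of color $j$, the clock advances at unit speed if its reading is less than $r_j$, and otherwise stands still. Let $b_k$ be the first point at which it reads $r_k$, so that $b_n=r_n$, and let $b_0=1$. If the reading stays below $r_1$ on $[r_n,1)$, the clock has run on all sticks of color $1$, and $V_1\le r_1$. Hence $b_1<1$ whenever $V\in\Omega$. An equality $b_k=R_i$ with $k\geq1$ forces one of countably many nontrivial affine relations among the $R_l$, so it has probability zero.

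For $1\le k<n$, let $i_k$ be the index of the stick containing $b_k$. On $(b_{k+1},b_k)$ the clock runs exactly on the states of $U_k$. As it runs just below $b_k$, we have $y_{i_k}\in U_k$. We obtain a pattern, whose piece $(k,i)$ is the part of the $i$th stick in $(b_{k+1},b_k)$. The running lengths in stage $k\ge1$ sum to $r_k-r_{k+1}$, and the idle lengths in all stages together sum to $1-r_1$. Conversely, stacking pieces with any positive lengths subject to these $n$ constraints produces a configuration with this pattern.

Fix the pattern, and use as coordinates the lengths of the pieces other than the top piece of each stage. This omits one coordinate from each of the $n$ simplices. For $i_k<i\le i_{k+1}$, the point $u_i$ is the sum of $r_{k+1}$, the idle lengths in the stages after $k$, and the lengths of $(k,i),\dots,(k,i_{k+1})$. So the change of variables from $(u_i)$ is triangular with unit diagonal.

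The idle length of color $j$ is $V_j-\zeta_j$. It is positive when $V\in\Omega$, so only admissible patterns contribute on this event. Apply Fact 2 to the idle lengths, grouped by color. When $V=z$, the point $u_i$ equals $u_i(z)$, and \eqref{poisson} shows that the pattern contributes $\Phi_w(z)$ to the density at $z\in\Omega\cap\R^n$.

By \eqref{up}, each $\Phi_w$ is holomorphic on $\Omega$. Let $N_k'$ be the number of running pieces in stage $k\ge1$. There are $m+n$ pieces, so the $2n-1$ numbers $N_j-1$ and $N'_k-1$ sum to $m-n+1$. By \eqref{up} and the multinomial theorem,
$$|\Phi_w|\le\frac{Q(w)(2\theta/r_n)^m}{\prod_j(N_j-1)!\prod_k(N_k'-1)!}\le\frac{Q(w)(4n\theta/r_n)^m}{(m-n+1)!}.$$
The sum of $Q(w)$ over patterns with $m$ steps is at most $(m+1)^{n-1}$, which gives uniform convergence. An admissible pattern is obtained from any walk with $y_{i_k}\in A_k$ for $1\le k\le n$, and $\Phi_w(p)>0$ for every admissible $w$.
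\end{proof}

The continuous local densities so obtained agree where they overlap. Hence $V$ has a positive real-analytic density $f_x$ on $\Delta$, which extends holomorphically to each set $\Omega$.

\medskip\noindent\textbf{Proof of Proposition \ref{density}.}
We keep the notation above, with $\XX$ finite. Routes refer to the identity permutation.

\smallskip
\emph{Step 1: Logarithmic time.} For an admissible pattern let
\begin{equation}\label{Psi}
\Psi_w=r_n^\theta\theta^mQ(w)\prod_{j=1}^nr_j^{N_j}\int\prod_{i=1}^m\frac1{v_i}\,d\ell .
\end{equation}
If the clock reads $v$ and $v'$ at the upper and lower ends of a running piece $(k,i)$, call $\sigma_{k,i}=\log(v/v')$ its \emph{duration}. The durations in stage $k$ sum to $\tau_k$. Let $n_{k,i}=\#\{l<i:y_l\notin U_k\}$. We claim that
\begin{equation}\label{logtime}
\Psi_w=r_1^{1+\theta}\,\theta^mQ(w)\int\exp\Big(-\sum_{(k,i)\text{ running}}(\theta+n_{k,i})\sigma_{k,i}\Big)d\sigma ,
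\end{equation}
where $d\sigma$ is Lebesgue measure on the product of the simplices of durations.

The factors $1/v_i$ which belong to running pieces convert $d\ell$ to $d\sigma$. Also $r_n^\theta=r_1^\theta\exp(-\theta\sum\sigma_{k,i})$. An idle piece of color $j$, on which the clock reads $v$, contributes $r_j/v$. For the piece $(0,0)$, which has no factor $1/v_i$ and on which $v=r_1$, there is an additional factor $r_1$. Now $\log(v/r_j)$ is the total duration of the running pieces which lie below this idle piece and in stages $k<j$. So $\sigma_{k,i}$ is counted once for each idle piece of color $j>k$ above $(k,i)$. An index $l<i$ with $y_l\notin U_k$ differs from $i_1,\dots,i_k$, so it gives exactly one piece, and that piece is idle. The count is therefore $n_{k,i}$, which proves \eqref{logtime}.

\smallskip
\emph{Step 2: Upper bound.} We have $p_j\le e^nr_j$ and $N!/\prod_j(N_j-1)!\le(2n)^N$. So \eqref{up} gives
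\begin{equation}\label{PhiPsi}
p_1\cdots p_n\,|\Phi_w(z)|\le\frac{C^N}{N!}\Psi_w,\qquad z\in\Omega .
\end{equation}
A \emph{block} is a maximal sequence of consecutive pieces in a stage $k\geq1$ whose states lie in one class of $U_k$. The level $L_{U_k}(i)$ is constant on a block. The \emph{skeleton} of a pattern lists in order, stage by stage, the state of each idle piece and the first and last states of each block. It determines the numbers $N_j$ and the levels of the blocks. A walk inside $U_k$ cannot return to a class which it has left, so there are at most $d(N+n)\le2dN$ blocks. Consequently there are at most $C^N$ skeletons with a given $N$.

Fix a skeleton, and sum \eqref{logtime} over the patterns having it. This amounts to choosing, for each block, a walk inside its class $S$ from its first state $y$ to its last state $y'$. By Facts 2 and 3, a block of total duration $\sigma$ and level $L=\lambda(S)+n_{k,i}$ contributes
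$$e^{-(\theta+n_{k,i})\sigma}\sum_{l\ge0}\frac{(\theta\sigma)^l}{l!}\big((Q_S)^l\big)_{yy'}=e^{-n_{k,i}\sigma}(e^{\sigma G_S})_{yy'}\le Ce^{-L\sigma}.$$
At most $N+2dN$ steps lie outside blocks, and each contributes at most $\theta$.

Every stage $k\geq1$ contains a block. Let $\rho_k$ be the least level of its blocks, and let $h_k+1$ blocks attain it. Take out the factor $e^{-\rho_k\tau_k}$. The durations of the minimizing blocks range over a simplex of volume at most $\tau_k^{h_k}$. The integral over the duration of any other block is at most $1/\gamma$. Hence the sum of $\Psi_w$ for this skeleton is at most
\begin{equation}\label{skeleton}
C^N\prod_{k=1}^{n-1}\tau_k^{h_k}e^{-\rho_k\tau_k}.
\end{equation}

The product in \eqref{skeleton} is the weight of a route. To see this, take any pattern with the given skeleton, and let $I_k\subseteq[i_k,i_{k+1}]$ consist of the first indices of the minimizing blocks in stage $k$. Condition (R3) is clear. Condition (R1) holds since there is an idle piece of color $k$, necessarily in a stage before $k$. For (R2), suppose that two blocks in stage $k$ have the same class and level. The walk between them then stays in $U_k$, and hence in that class, so the blocks coincide.

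By Lemma \ref{short}, at the end of this section, the weight of any route is at most $CF_x(p)$. Summing \eqref{PhiPsi} over skeletons, we get
\begin{equation}\label{upper}
p_1\cdots p_n\sup_{z\in\Omega}|f_x(z)|\le\sum_{N\geq n}\frac{C^N}{N!}F_x(p)\le e^CF_x(p).
\end{equation}

\smallskip
\emph{Step 3: Lower bound.} Let $\psi(t)=(1+Ke^{-t})^{-1}$ for $t\geq0$. Then $\psi\ge1/(1+K)$ and $\int_0^\infty(1-\psi)\,dt\le K$. Let $\Psi_w'$ be \eqref{Psi}, or equivalently \eqref{logtime}, with a factor $\psi(\log(v_i/r_{k+1}))$ inserted in the integrand for each $k$ and each $i_k<i\le i_{k+1}$. By \eqref{low},
\begin{equation}\label{PhiPsi2}
p_1\cdots p_n\,\Phi_w(p)\ge\Psi_w'/N! .
\end{equation}

Take a short route, prolong its walk by at most $d$ steps so that it ends in $A_n$, and put $i_k=\min I_k$ for $1\le k<n$. This defines a pattern $w^*$. It is admissible: the walk meets each $A_j$ at an index not exceeding $i_j$, which gives a piece of color $j$ in a stage before $j$. Call the pieces $(k,i)$ with $i\in I_k$ \emph{marked}. Consider all patterns obtained from $w^*$ by replacing each marked piece $(k,i)$ with a sequence of pieces which follows a closed walk from $y_i$ inside its class $S$ of $U_k$. By (R2), a block of $w^*$ has at most one marked piece, so different choices give different patterns. They all have the same idle pieces as $w^*$, so they are admissible and $N\le C$.

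Sum $\Psi'_w$ over these patterns. Each of the boundedly many steps of $w^*$ contributes at least $c$. Suppose that the sequence replacing a marked piece $(k,i)$ occupies an interval of length $\sigma$ in the variable $t=\log(v/r_{k+1})$. Let $\sigma'$ be the integral of $\psi$ over this interval, so that $\sigma-K\le\sigma'\le\sigma$. Integrating over the ordered times of the steps of the closed walk, and summing over closed walks, gives
$$e^{-(\theta+n_{k,i})\sigma}\sum_{l\ge0}\frac{(\theta\sigma')^l}{l!}\big((Q_S)^l\big)_{y_iy_i}
=e^{-n_{k,i}\sigma-\theta(\sigma-\sigma')}(e^{\sigma'G_S})_{y_iy_i}\ge ce^{-\rho_k\sigma},$$
by Fact 3 and (R3). Restrict the duration of each unmarked running piece to $(0,\eta)$, where $\eta$ is a constant so small that these durations total at most $1/2$. This part of the integral is at least $c$. The $\#I_k$ marked pieces of stage $k$ then share a duration between $\tau_k/2$ and $\tau_k$, and contribute at least $c\,\tau_k^{\#I_k-1}e^{-\rho_k\tau_k}$.

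By \eqref{PhiPsi2}, $p_1\cdots p_nf_x(p)$ is at least $c$ times the weight of the route. This holds for every short route and every labeling which sorts $p$. With \eqref{upper}, it proves \eqref{twosided}.

\smallskip
\emph{Step 4: Derivatives.} Let $g\in(0,\infty)^n$ and $p=g/g_+$. If $g'\in\C^n$ and $|g_j'-g_j|<g_j/5$ for all $j$, then $g'/g_+'\in\Omega$. So $\phi_x$ extends holomorphically to this polydisc, where it is bounded by $C\phi_x(g)$ in view of \eqref{upper} and \eqref{twosided}. Cauchy's inequalities give \eqref{deriv}. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{main}.}

\smallskip
\emph{Part (a).} The functions $W_j$ of Fact 1 are positive and Lipschitz, $W(0)=V$, and $W(t)^s\to0$ as $t\to\infty$. Therefore
$$V^s=\sum_{j:\,s_j\ne0}s_j\int_0^\infty e^{-t}1_{A_j}(Z_t)\,W(t)^{s-e_j}\,dt .$$
For $y\in A_j$ we have $P_1\le V_j\le1$ under $\p_y$, so $\E_y|V^{s-e_j}|\le1+\E P_1^{\operatorname{Re}s_j-1}<\infty$. By Fact 1 and Fubini's theorem,
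$$M(s)=\sum_{j:\,s_j\ne0}s_j\int_0^\infty e^{-s_+t}e^{tG}D(A_j)M(s-e_j)\,dt,$$
which is \eqref{rec}.

\smallskip
\emph{Part (b).} The density was obtained from Proposition \ref{series}. Let $a=s+\vec1$, and let $\xi$ have the Dirichlet$(a)$ density $p^s/B(a)$. Then $M_x(s)=B(a)\E f_x(\xi)$, $\E\xi=\hat s$, and $\E|\xi-\hat s|^2\le1/a_+$.

Let $\hat s$ range over a compact set whose closed $\eta$-neighborhood in the hyperplane $p_+=1$ lies in $\Delta$. In this paragraph constants may depend on this set and on $x$. For $|p-\hat s|\le\eta$, the value $f_x(p)$ differs from the linear Taylor polynomial at $\hat s$ by at most $C|p-\hat s|^2$. For $|p-\hat s|>\eta$, Stirling's formula and Pinsker's inequality give $p^s/B(a)\le Ce^{-cs_+}$. Since $f_x$ has integral $1$ and the Taylor polynomial is bounded, $|\E f_x(\xi)-f_x(\hat s)|\le C/a_+$. As $f_x$ is bounded below on the compact set, (b) follows.

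\smallskip
\emph{Part (c).} On the sector of $\Delta$ sorted by $\pi$, use the coordinates $(\tau_k)\in[1,\infty)^{n-1}$, for which $dp/(p_1\cdots p_n)=d\tau$. Put $J_k=\{\pi(k+1),\dots,\pi(n)\}$. Since $1/n\le p_{\pi(1)}\le1$, the function $p^s$ is comparable to $\exp(-\sum_k\tau_k\sum_{j\in J_k}s_j)$, with constants depending on $s$. By \eqref{twosided} and Lemma \ref{short}, $M_x(s)$ is finite if and only if
$$\sum_{j\in J_k}s_j+\rho_k>0\qquad\text{for all $\pi$, all $\pi$-routes from $x$, and all $k$.}$$

Fix $J$ and let $k=n-\#J$. It remains to show that $\kappa_x(J)$ is the least value of $\rho_k$ among routes with $J_k=J$. By (R1), the walk of such a route, stopped at $\min I_k$, meets every $A_j$ with $j\notin J$. So $\rho_k\ge\kappa_x(J)$. Conversely, take a walk $y_0,\dots,y_m$ attaining $\kappa_x(J)$. Let $\pi$ list the colors outside $J$ in order of first visit, followed by those in $J$. For $l<k$ let $I_l$ consist of the index of the first visit to $A_{\pi(l)}$, and let $I_k=\{m\}$. Prolong the walk so that it visits $A_{\pi(k+1)},\dots,A_{\pi(n-1)}$ in turn, and let these visits define the remaining one-point sets $I_l$. This is a route with $\rho_k=\kappa_x(J)$.

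\smallskip
\emph{Part (d).} Let $a=s+\vec1$, and let $g_j$ be independent Gamma$(a_j)$ variables. Then $1+\varepsilon_x(s)=\E\phi_x(g)/\phi_x(a)$. We first show that
\begin{equation}\label{comparable}
\E\phi_x(g)\asymp\phi_x(a),\qquad a\in[1,\infty)^n .
\end{equation}
Together with \eqref{twosided}, this is the first claim in (d). Put $\chi(g)=\prod_j\max(g_j/a_j,a_j/g_j)$. By \eqref{deriv}, there is a constant $\Lambda>0$ such that
\begin{equation}\label{harnack}
\chi(g)^{-\Lambda}\le\phi_x(g)/\phi_x(a)\le\chi(g)^\Lambda .
\end{equation}
The lower bound in \eqref{comparable} follows from this and Fact 4.

For the upper bound, put $\tilde g_j=\max(g_j,1)$ and $q_j=\min(g_j,1)$, so that $g_j=q_j\tilde g_j$. A permutation which sorts $g$ also sorts $\tilde g$. The corresponding numbers $\tau_k$ and $\tilde\tau_k$ satisfy
$$1\le\tilde\tau_k\le\tau_k,\qquad\sum_k(\tau_k-\tilde\tau_k)=\log\frac{\max_jq_j}{\min_jq_j}.$$
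Fix $\delta\in(0,1)$ smaller than every $\lambda(S)$. Comparing the weights of each short route at $g$ and $\tilde g$, with the help of $\tau_k/\tilde\tau_k\le1+\tau_k-\tilde\tau_k$, we find that
$$F_x(g)\le CF_x(\tilde g)\Big(\frac{\min_jq_j}{\max_jq_j}\Big)^\delta .$$
By \eqref{twosided}, $\phi_x(g)\asymp F_x(g)g_+^n/\prod_jg_j$. Also $g_+\le\tilde g_+\max_jq_j$ and $\min_jq_j\le\prod_jq_j^{1/n}$. Using \eqref{harnack} at $\tilde g$, we obtain
$$\phi_x(g)\le C\phi_x(\tilde g)\prod_jq_j^{\delta/n-1}\le C\phi_x(a)\prod_j\Big[q_j^{\delta/n-1}\max\Big(\frac{\tilde g_j}{a_j},\frac{a_j}{\tilde g_j}\Big)^\Lambda\Big].$$
The factors in brackets are independent, and we check that their means are bounded. The event $g_j<1$ contributes at most $na_j^\Lambda/(\delta\,\Gamma(a_j))\le C$. On the event $g_j\ge1$, the term $(g_j/a_j)^\Lambda$ has bounded mean by Fact 4. So does $(a_j/g_j)^\Lambda$ if $a_j\ge\Lambda+1$, and otherwise this term is at most $(\Lambda+1)^\Lambda$. This proves \eqref{comparable}.

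Finally, with $a_*=\min_ja_j$, we show that
\begin{equation}\label{taylor}
|\E\phi_x(g)-\phi_x(a)|\le\frac{C\phi_x(a)}{a_*},\qquad\E|\phi_x(g)-\phi_x(a)|\le\frac{C\phi_x(a)}{\sqrt{a_*}} .
\end{equation}
By \eqref{comparable}, we may assume that $a_*\ge2\Lambda+5$. Then $\E\chi(g)^{2\Lambda+4}\le C$ by Fact 4. On the segment from $a$ to $g$ we have $\chi\le\chi(g)$. So Taylor's formula, \eqref{deriv} and \eqref{harnack} give
$$\big|\phi_x(g)-\phi_x(a)-\nabla\phi_x(a)\cdot(g-a)\big|\le C\phi_x(a)\,\chi(g)^{\Lambda+2}\sum_j(g_j/a_j-1)^2 .$$
By the Cauchy--Schwarz inequality and Fact 4, the right side has mean at most $C\phi_x(a)/a_*$. The linear term has mean zero, and by \eqref{deriv} its absolute value has mean at most $C\phi_x(a)/\sqrt{a_*}$. This proves \eqref{taylor}, whose first inequality is the second claim in (d). \qed

\medskip
It remains to justify the restriction to short routes in Definition \ref{route}.

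\begin{lemma}\label{short}
Let $\XX$ be finite, and let $\pi$ sort $p$. Every $\pi$-route from $x$ has weight at most $(d!)^nF_x(p)$ at $p$.
\end{lemma}

\begin{proof}
Retain the index $0$, the indices in $I_1,\dots,I_{n-1}$, and for each $k$ one index as in (R1). Apart from $0$, these are at most $(n-1)(d+1)\le d^2$ indices. Delete the part of the walk after the last one. Between consecutive retained indices, erase loops until at most $d$ steps are left; if the two end states agree, leave a single step, which is allowed as $Q$ has positive diagonal. The new walk has at most $d^3$ steps, and is a subsequence of the old one. So the level of each index in $I_k$ has decreased by a nonnegative integer.

If no level in $I_k$ has changed, keep $I_k$. Otherwise replace $I_k$ by one of its indices whose new level $\rho_k'$ is at most $\rho_k-1$. In this case
$$\tau_k^{\#I_k-1}e^{-\rho_k\tau_k}\le d!\,e^{-\rho_k'\tau_k}.$$
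Conditions (R1)--(R3) and the order of the sets $I_k$ are preserved. We have thus obtained a short route whose weight is at least $(d!)^{-n}$ times the original one.
\end{proof}

\end{document}
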